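# Decentralized Allocation of Independent Tasks Within a Polylogarithmic Factor of the Optimal Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the execution of independent, indivisible tasks on a heterogeneous system whose topology and speeds are unknown to its computers. Each computer may impose arbitrary linear resource constraints on its rates of sending, receiving, and computing. The computers share a clock and a bound $M$ on the system size and the number of tasks. Buffers and the local calculations of the protocol are unrestricted. Besides its tasks, a link carries only one $O(\log M)$-bit control message per direction in the time it needs for one task. For systems with fixed parameters, we give randomized protocols whose makespan is, with high probability, within a factor $O(\log M)$ of the offline optimum when the tasks start at one root, and within $O(\log^2 M)$ for any initial placement. Neither factor depends on the speeds. For arbitrary placements, a factor $\Omega(\log M/\log\log M)$ is unavoidable. The protocols rest on a deterministic rate allocation algorithm in which every link iterates at its own pace and contributes to the error in proportion to the flow that an optimal solution sends over it, up to a logarithmic factor and a small additive term. This algorithm also tracks changing parameters without any nonlocal message.

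**Index Terms**—Task allocation, heterogeneous computing, makespan, competitive analysis, decentralized algorithm, network flow.

## 1 INTRODUCTION

A user who submits a set of independent tasks wants them finished early. Since the makespan is hard to minimize, work on heterogeneous systems commonly optimizes the steady-state throughput instead. Hong and Prasanna [14] showed that this can be done in a decentralized way on an arbitrary graph. Their guarantee concerns the rates at which the algorithm eventually settles. It does not compare the time spent finding these rates, filling the network, and draining it with the time that the job needs.

In this paper, we make that comparison. The computers start with local information only, and the time for every control message counts. The benchmark is the best schedule prepared in advance with full knowledge of the system.

The main obstacle is that slow links also carry control information slowly. Consider a route made of $n$ links that take one time unit each and one link that takes $n$ units. A task crosses it in time $2n$. An algorithm that runs $n$ synchronous rounds on these links needs time $n^2$. The slow links cannot be left out, because they may be essential, and a computer cannot tell locally whether they are. Thus, even an optimal number of rounds may give a running time far from the optimal makespan.

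We obtain the following results in the model of Section 3. There, resources can be shared among concurrent operations, the computers have a common clock, and short control messages travel at the speed of their link without being charged to the resources. Let $N$ be the number of tasks, $T^*$ the optimal makespan, and $M$ a known bound on $N$ and the system size.

1. *One root.* If the parameters are fixed, the makespan is $O(T^*\log M)$ with high probability. A variant achieves $(1+O(\varepsilon))T^*+O(\varepsilon^{-4}D\log M)$, where $D$ is the mean delay of any flow of maximum throughput (Theorem 4).
2. *Any placement.* If the parameters are fixed and the tasks start anywhere, the makespan is $O(T^*\log^2M)$ with high probability (Theorem 5). No protocol achieves a ratio $o(\log M/\log\log M)$ on all such instances (Theorem 6).
3. *Changing parameters.* At the level of rates, the underlying algorithm tracks every time-varying feasible flow, provided that control messages keep arriving on time. Apart from a start-up term, each unit of change in that flow on a link costs an amount proportional to the message period of that link (Theorem 3). The changes need not stop, and the root is never notified.

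The model includes the cost of overlapping computation with communication, for which a distributed solution was left open in [14].

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 relates schedules to flows. Section 5 gives the rate allocation algorithm, and Section 6 turns it into a protocol for indivisible tasks. Section 7 proves the makespan bounds, and Section 8 discusses their limits.

## 2 RELATED WORK

Minimizing the makespan of identical tasks is NP-hard already on heterogeneous trees in the one-port model [8]. Steady-state linear programs give centralized schedules that are asymptotically optimal as the number of tasks grows [4], [7]. On trees, the bandwidth-centric rule finds optimal rates locally [6]. On graphs, the algorithm of [14] needs $O(n^2|V|^2|E|)$ operations if there are $n$ adaptations to parameter changes. Its root must know $|V|$ and must be told of the changes. Local balancing [3] approximates flows in polynomially many rounds. Competitive distributed job scheduling was studied in [2], in a model where moving a job takes time but links do not become congested.

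The closest results concern the CONGEST model, in which all links deliver a message in every round. Haeupler, Wajc, and Zuzic [11] give algorithms for several network problems that are nearly optimal on every topology, provided that the topology is known. Haeupler, Hershkowitz, and Saranurak [10] approximate flows on paths of length at most $h$ in $\tilde O(h^{17})$ rounds. A recent paper [22] obtains universally optimal broadcast through a flow computation that penalizes long paths and needs information only from distance $\tilde O(h)$. In view of [22], we do not claim a polylogarithmic ratio as new for uniform links constrained only by their capacities. Our contribution is to obtain it when control messages are as heterogeneous as the links, and under resource constraints more general than those of a maximum flow problem.

Several ingredients are borrowed. Charging a flow for its transit time goes back to Ford and Fulkerson [9]. Our exchange of messages is a form of Peaceman–Rachford splitting [17]. The exchanged quantities are the wave variables used to tolerate delays in teleoperation [1], [18] and in distributed optimization [13]. Our doubling rule, and the $x\log x$ form of its cost, parallel reward doubling in online learning [21]. In the synchronous setting, convergence at rate $1/K$ with logarithmic dependence on the dimension is known from area convexity [20]. To our knowledge, the bound of Theorem 3, which weights each variable by its own delay and its own optimal value, is new. The passage to indivisible tasks uses randomized rounding [19] and random starting times [16]. The lower bound adapts the tree argument used for orientations and backup placement [5], [12].

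## 3 SYSTEM MODEL

Each computer hosts some *queues* and some *resources*. Tasks in the same queue are interchangeable. An *operation* $e\in E$ moves a task from a queue, its tail, to its head, which is either a queue or the *sink*. A task is finished when it reaches the sink. An operation between queues on different computers is a *link*. All other operations are *internal*.

Running $e$ at rate $x$ occupies a fraction $\rho_{re}x$ of resource $r$. Here $\rho_{re}\ge0$, and $\rho_{re}=0$ unless $r$ belongs to the computer of the tail or of the head of $e$. We assume that $\theta_e=\max_r\rho_{re}$ is positive. It is the least time in which $e$ can process a task. A link also has a latency $d_e\ge0$, and no information crosses it in less time. For internal operations, $d_e=0$. The *delay* of $e$ is $\delta_e=\theta_e+d_e$.

Tasks are neither split nor copied. A task undergoes one operation at a time, at a rate that may vary, and reaches the head $d_e$ time units after the integral of this rate reaches 1. Many tasks may be in progress together, as long as no resource is occupied beyond 1. Queues are unbounded.

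The following systems are special cases.

- *The model of [14].* Computer $u$ has one queue and one operation to the sink. Its processor, outgoing links, and two interfaces are resources, with coefficients $1/w_u$, $1/c_{uv}$, $1/c_u^{in}$, and $1/c_u^{out}$.
- *Overlap cost [14], [15].* Incoming and outgoing links also occupy the processor, with coefficients $\alpha_u/w_u$ and $\beta_u/w_u$.
- *Several applications.* Each application has its own queues and operations, and the resources are common to all. A physical connection then counts as one link per application.

A *decentralized protocol* works under the following rules. A computer knows its own queues, tasks, resources, and operations, including $\theta_e$ and $d_e$ for its links. Link $e$ can start one control message of $O(\log M)$ bits in each direction every $\theta_e$ time units, and the message arrives $\delta_e$ later. Control messages do not occupy resources. Queues have names, and tasks may carry headers, of $O(\log M)$ bits. Local calculations and private random choices are free.

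All computers start at time 0 on a common clock. They know a power of two $M\ge32$ that bounds the numbers of tasks, queues, operations, and resources. The time unit is small enough that $\theta_e\ge1$ for every operation into the sink. None of our bounds suffers if this unit is chosen far too small. Logarithms are binary.

**Makespan Problem:** Queue $q$ initially holds $N_q$ tasks, and $N=\sum_qN_q\ge1$. The sink can be reached from every nonempty queue. Minimize the time at which the last task is finished.

We write $T^*$ for the infimum of the makespan over all schedules, including centralized ones. The parameters are fixed everywhere except in Theorem 3.

## 4 NETWORK FLOW REPRESENTATION OF A SCHEDULE

A *flow* $\varphi$ assigns a rate $\varphi_e\ge0$ to each operation and an injection rate $\varphi_q\ge0$ to each queue, such that

$$\varphi_q+\sum_{e\text{ into }q}\varphi_e=\sum_{e\text{ out of }q}\varphi_e\quad\text{for every queue }q,\tag{1}$$

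$$\sum_e\rho_{re}\varphi_e\le1\quad\text{for every resource }r.\tag{2}$$

Its *throughput* is $F=\sum_q\varphi_q$. If $F>0$, its *mean delay* is $\sum_e\delta_e\varphi_e/F$, which is at least 1.

**Theorem 1.** *Suppose that some schedule has makespan $T$. Let $S\ge T$, and let $0\le Q_q\le N_q$ be integers, not all zero. Then there is a flow with injection rates $Q_q/S$ and mean delay at most $T$.*

**Proof.** Select $Q_q$ of the tasks that start at each $q$. Let $n_e$ be the number of times that the selected tasks undergo $e$, and set $\varphi_e=n_e/S$. Each task follows a walk to the sink, so (1) holds. Integrating the occupation of $r$ over the schedule gives $\sum_e\rho_{re}n_e\le T$, so (2) holds. The delays along the walk of any one task add up to at most $T$. Hence $\sum_e\delta_en_e\le T\sum_qQ_q$. $\square$

In particular, if all tasks start at one root and $F^*$ is the maximum throughput from that root, then $N/F^*\le T^*$.

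## 5 DECENTRALIZED ADAPTIVE RATE ALLOCATION ALGORITHM

We first allow the two ends of a link to disagree about its rate, and show that the throughput lost is at most the total disagreement. We then give an algorithm for this relaxed problem.

### 5.1 Relaxed Allocation Problem

Fix a *supply* $\sigma_q\ge0$ for each queue, and a finite *cap* $c_e\ge0$ and a *toll* $\ell_e\ge0$ for each operation. Computer $u$ has a variable $z_q^u\in[0,\sigma_q]$ for each of its queues and a variable $z_e^u\in[0,c_e]$ for each operation with its tail or head at $u$. Let $P_u$ be the polytope of vectors $z^u$ that satisfy (1) and (2) for the queues and resources of $u$. It contains 0. Define

$$\pi_u(z^u)=\sum_{q\text{ at }u}z_q^u-\sum_{e\text{ with tail at }u}\ell_ez_e^u .$$

A flow $\varphi$ that respects the supplies and caps restricts to a point of every $P_u$. The values $\pi_u$ then add up to $\pi(\varphi)=\sum_q\varphi_q-\sum_e\ell_e\varphi_e$.

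A *relaxed allocation* $z$ is a choice of $z^u\in P_u$ for every $u$. We write $z_q$ for the injection rate at $q$, $z_e$ for the rate chosen at the tail of $e$, and $z'_e$ for the rate chosen at its head. For internal operations, $z'_e=z_e$.

**Relaxed Allocation Problem:** Maximize

$$W(z)=\sum_u\pi_u(z^u)-\sum_{\text{links }e}|z_e-z'_e| .$$

A relaxed allocation defines a random walk. Let $\kappa\ge0$, and choose numbers $x_e\ge0$ with

$$\min(z_e,z'_e)-\kappa\le x_e\le\min(z_e,z'_e).$$

Put $Z_q=\sum_{e\text{ out of }q}z_e=z_q+\sum_{e\text{ into }q}z'_e$. At queue $q$, the walk takes the outgoing operation $e$ with probability $x_e/Z_q$, and it dies with the remaining probability. A walk is *good* if it reaches the sink with total toll at most 1. The *intensity* of a quantity $Y$ is $\sum_qz_q\mathbb E_q[Y]$, where $\mathbb E_q$ refers to the walk started at $q$. Queues with $Z_q=0$ have weight zero and are never entered.

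**Theorem 2.** *The intensity of uses of $e$ is at most $x_e$. The intensity of good walks is at least $W(z)-\kappa|E|$.*

**Proof.** We show by induction on $i$ that the intensity of visits to $q$ within $i$ steps is at most $Z_q$. For $i=0$, it equals $z_q$. If the claim holds for $i$, then the uses of each $e$ within $i+1$ steps have intensity at most $x_e$. The visits to $q$ within $i+1$ steps therefore have intensity at most $z_q+\sum_{e\text{ into }q}x_e\le Z_q$. This proves the first statement and shows that the walk almost surely ends.

Deaths at $q$ have intensity at most $\sum_{e\text{ out of }q}(z_e-x_e)$. Every finite walk satisfies

$$\mathbf 1[\text{good}]\ge1-\mathbf 1[\text{dies}]-(\text{total toll}).$$

Thus good walks have intensity at least $\sum_qz_q-\sum_e(z_e-x_e)-\sum_e\ell_ez_e$. Finally, $z_e-x_e\le|z_e-z'_e|+\kappa$. $\square$

### 5.2 The Algorithm

The *Wave-Doubling* (WD) algorithm uses the constant $R=80$, an initial gain $\gamma>0$, and a *period* $\tau_e\ge\delta_e$ for each link. Period $k\ge1$ of link $e$ is the interval $[(k-1)\tau_e,k\tau_e)$.

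Each link has two *lanes*. One is active in the odd periods and the other in the even periods. The state of a lane is a triple $(a,a',g)$, of which both ends keep a copy. We call $a$ the wave at the tail, $a'$ the wave at the head, and $g$ the gain. Let

$$H_g(y)=\begin{cases}y^2/(2g)&\text{if }|y|\le g,\\ |y|-g/2&\text{otherwise.}\end{cases}$$

This function is convex, and its derivative is $y/g$ truncated to $[-1,1]$.

1. *Initialize.* Every lane starts in state $(0,0,\gamma)$.

2. *Allocate.* At all times, computer $u$ keeps a vector $z^u\in P_u$ that maximizes
$$\pi_u(z^u)-\sum_{\text{links }e\text{ at }u}H_{g_e}(z_e^u-a_e^u).$$
Here $g_e$ is the gain of the active lane of $e$, and $a_e^u$ is its wave at $u$. The vector is recomputed whenever these data or $P_u$ change. The *price* of $e$ at $u$ is the derivative of $H_{g_e}$ at $z_e^u-a_e^u$.

3. *Reflect.* At the end of period $k$ of a link, each end averages its price over the period, rounds the average toward zero to a multiple of $1/k^2$, and sends the result to the other end. Let $\tilde p$ and $\tilde p'$ be the numbers sent by the tail and the head. The lane that was active is updated by
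$$(a,a')\leftarrow(a'+2g\tilde p',\ a+2g\tilde p).$$

4. *Double.* If that lane now has $\max(|a|,|a'|)>Rg$, set $g\leftarrow2g$.

The messages of period $k$ have $O(\log(k+1))$ bits. They arrive by the start of period $k+2$, when their lane is next needed. No link ever waits for another.

In the next theorem, the coefficients $\rho_{re}$, the supplies, and the caps may be piecewise constant functions of time. Each computer uses its current polytope $P_u$. The tolls and periods are fixed, and each control message on $e$ must arrive within time $\tau_e$.

**Theorem 3.** *Let $K$ be a common multiple of the periods. Let $\varphi(t)$ be piecewise constant and, at each $t\in[0,K]$, a flow that respects the current resources, supplies, and caps. Let $\hat\varphi_e$ be the maximum and $V_e$ the total variation of $\varphi_e$ on $[0,K]$. With $c_0=1600$, the WD algorithm satisfies*

$$\begin{aligned}&\int_0^K\sum_u\pi_u(z^u(t))\,dt-\sum_{\text{links }e}\ \max_{t\le K}\left|\int_0^t(z_e-z'_e)\right|\\&\qquad\ge\int_0^K\pi(\varphi(t))\,dt-c_0\sum_{\text{links }e}\tau_e\left(\gamma+V_e+\hat\varphi_e\log\Bigl(2+\frac{\hat\varphi_e}{\gamma}\Bigr)\right).\end{aligned}$$

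The proof is given in Appendix A.

The second term on the left is the largest backlog or shortage that the disagreement on each link ever creates. On the right, a link that $\varphi$ does not use costs only $c_0\tau_e\gamma$. Since $\gamma$ appears elsewhere only in a logarithm, this cost can be made negligible.

For fixed parameters, the time average $\bar z$ over $[0,K]$ is a relaxed allocation. For every flow $\varphi$ that respects the supplies and caps, Theorem 3 gives

$$W(\bar z)\ge\pi(\varphi)-\frac{c_0}{K}\sum_{\text{links }e}\tau_e\left(\gamma+\varphi_e\log\Bigl(2+\frac{\varphi_e}{\gamma}\Bigr)\right).\tag{3}$$

With zero tolls and $\kappa=0$, the good walks of Theorem 2 form a flow of throughput at least $W(\bar z)$. This throughput approaches the optimum with error $O(1/K)$, also in the presence of overlap costs.

## 6 ONLINE TASK ALLOCATION PROTOCOL

Fix a power of two $\varepsilon\in[1/M,1/32]$. Let $\lambda$ be the least power of two that is at least $c_1\varepsilon^{-2}\log M$, where $c_1$ is a sufficiently large absolute constant. Put $Q=8M\lambda/\varepsilon^2$.

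The protocol runs in *stages*. A stage is specified by a power of two $L\ge1$ and by integers $Q_q\ge0$ with $\sum_qQ_q\le Q$. Only the computer of $q$ needs to know $Q_q$. Define

$$h=\frac L{M^2},\qquad S=\frac{\lambda L}{\varepsilon},\qquad\gamma=\frac1{MS},\qquad\kappa=\frac1{M^2S}.$$

Multiples of $h$, counted from the start of the stage, are called *ticks*. Operations with $\delta_e>L$ are not used in the stage. For every other operation, let $\tau_e$ be the least power of two that is at least $\max(\delta_e,h)$. Then $\tau_e\le L$ and $\tau_e\le2\delta_e+h$. Set

$$\ell_e=\tau_e/L,\qquad c_e=\min(1/\theta_e,\ Q/S),\qquad\sigma_q=Q_q/S .$$

A stage consists of the following steps.

1. *Plan.* Run the WD algorithm from its initial state for time $K=\lambda L$, and let $z$ be the time average. In place of its last message, the head of each link sends the integer $\lfloor z'_e/\kappa\rfloor$. The tail sets $x_e=\min(z_e,\kappa\lfloor z'_e/\kappa\rfloor)$. For internal operations, $x_e=z_e$. This step is allotted time $2\lambda L$.

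2. *Probe.* A *launch interval* of length $S$ follows. Queue $q$ has $Q_q$ candidates. Independently, each becomes a *probe* with probability $(1-\varepsilon)z_q/\sigma_q$ and picks a uniformly random tick $t_0$ of the launch interval. The probe performs the walk of Section 5.1, and it stops if its next operation would raise its toll above 1. Let $e_1,e_2,\dots$ be its operations, and let $T_i=2\lambda(\tau_{e_1}+\dots+\tau_{e_i})\le2\lambda L$. The probe crosses $e_i$ between times $t_0+T_{i-1}$ and $t_0+T_i$.

3. *Acknowledge.* If the walk is good, an acknowledgment retraces it, crossing $e_i$ between times $t_0+4\lambda L-T_i$ and $t_0+4\lambda L-T_{i-1}$. As it passes, the ends of $e_i$ reserve the resources needed to run $e_i$ at rate $1/(\lambda\tau_{e_i})$ for $\lambda\tau_{e_i}$ time units, beginning at $t_0+4\lambda L+T_{i-1}$.

4. *Send.* The acknowledgment returns at time $t_0+4\lambda L$. If its queue still holds a task that has never been sent, one such task follows the reservations.

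To cross a link, a probe or acknowledgment joins a first-in first-out control queue at the beginning of its crossing interval. There is one such queue per link and direction. The message is dropped if more than $\lambda\tau_e/\theta_e$ messages would then have joined that queue in a half-open interval of length $\lambda\tau_e$. An acknowledgment is also dropped if its reservation would overload a resource.

A message holds the name of its candidate and the tick counts of $t_0$ and $T_i$. These, and the messages of Step 1, have $O(\log M)$ bits. The stage lasts $S+8\lambda L=(1+8\varepsilon)S$.

We use the standard Chernoff bounds. Let $Y$ be a sum of independent variables in $[0,1]$. If $\mathbb EY\le\mu$, then $\Pr[Y>(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}$. If $\mathbb EY\ge\mu$, then $\Pr[Y<(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/2}$.

**Lemma 1.** *A stage always obeys the rules of the model, and a task sent for a probe with starting tick $t_0$ is finished by time $t_0+6\lambda L$. With probability at least $1-M^{-4}$, nothing is dropped.*

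**Proof.** Consider a control queue of link $e$, and let messages join it at times $t_1\le t_2\le\cdots$. Put $w=\lambda\tau_e$. For $i\le j$, the dropping rule gives

$$(j-i+1)\theta_e\le w\bigl(\lfloor(t_j-t_i)/w\rfloor+1\bigr)\le t_j-t_i+w .$$

Message $j$ has been transmitted by time $\max_{i\le j}\bigl(t_i+(j-i+1)\theta_e\bigr)\le t_j+w$. Since $d_e\le w$, it arrives within its crossing interval. A task likewise needs time $w+d_e\le2w$ for operation $e$, and it is sent only after all its reservations have been made. This proves the first statement.

For the second statement, consider the ideal run in which nothing is dropped and all messages keep their timetable. Fix a resource $r$ and a tick. A candidate holds at most one reservation that covers this tick. It occupies at most $\rho_{re}/(\lambda\tau_e)\le1/\lambda$ of $r$, and different candidates are independent.

By Theorem 2, the expected number of uses of $e$ by all probes is at most $(1-\varepsilon)Sx_e$. The starting tick is independent of the walk, so the reservation for a given use covers our tick with probability at most $\lambda\tau_e/S$. The expected occupation of $r$ is therefore at most

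$$(1-\varepsilon)\sum_e\rho_{re}x_e\le1-\varepsilon .$$

The last inequality holds because $x_e$ is at most the rate chosen for $e$ by the computer of $r$. By the Chernoff bound, the occupation exceeds 1 with probability at most $e^{-\varepsilon^2\lambda/6}$.

The same calculation applies to a control queue of $e$. Let each message occupy a fraction $\theta_e/(\lambda\tau_e)$ of it for $\lambda\tau_e$ time units after joining, and use $\theta_ex_e\le\theta_ec_e\le1$.

Occupations change only at ticks. There are at most $2\lambda M^3$ ticks and at most $3M$ resources and control queues. Some occupation exceeds 1 with probability at most $6\lambda M^4e^{-\varepsilon^2\lambda/6}$, which is at most $M^{-4}$ for large $c_1$. Otherwise nothing is dropped, because the actual messages and reservations are among the ideal ones. $\square$

From now on, a probe is called good if its walk in the ideal run is good.

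**Lemma 2.** *Suppose that some flow has injection rates at most $Q_q/S$, throughput $F\ge1/S$, and mean delay at most $\varepsilon L$. Then the expected number of good probes is at least $(1-7\varepsilon)FS$.*

**Proof.** Decompose the flow into cycles and simple paths to the sink. Discard the cycles and the paths whose delay exceeds $L$. The discarded paths carry at most $\varepsilon F$. The remaining flow $\varphi$ uses only operations that are available in the stage. It respects the caps, since $\varphi_e\le F\le Q/S$ and (2) gives $\varphi_e\le1/\theta_e$. A simple path has at most $M$ operations, so

$$\sum_e\tau_e\varphi_e\le2\varepsilon LF+MhF\le3\varepsilon LF .$$

Hence $\pi(\varphi)\ge(1-4\varepsilon)F$. The error term in (3) is at most

$$\frac{c_0}{\lambda L}\Bigl(ML\gamma+3\varepsilon LF\log(2+MQ)\Bigr)\le\frac{c_0F}{\lambda}\Bigl(1+3\varepsilon(5\log M+\log\lambda)\Bigr),$$

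which is at most $\varepsilon F$ for large $c_1$. Moreover, $\kappa|E|\le1/(MS)\le\varepsilon F$. By Theorem 2, good walks have intensity at least $(1-6\varepsilon)F$. The expected number of good probes is $(1-\varepsilon)S$ times this intensity. $\square$

## 7 PERFORMANCE RESULTS

Suppose first that all tasks start in one queue $s$. The *root protocol* runs one stage for each $L=1,2,4,\dots$, always with $Q_s=Q$ and $Q_q=0$ for $q\ne s$.

**Theorem 4.** *Consider any flow injected only at $s$, with throughput $F>0$ and mean delay at most $D$. With probability at least $1-1/M$, the makespan of the root protocol is at most*

$$(1+64\varepsilon)\frac NF+O\!\left(\frac{D\log M}{\varepsilon^4}\right).$$

*In particular, for $\varepsilon=1/32$, the makespan is $O(T^*\log M)$ with this probability.*

**Proof.** We may assume that $1/D\le F\le N/D$. If $F>N/D$, scale the flow down to throughput $N/D$. The first term of the bound is then absorbed by the second. If $F<1/D$, take a path of delay at most $D$ from a decomposition of the flow, and use this path alone at rate $1/D$. This satisfies (2), because the values $\theta_e$ on the path add up to at most $D$.

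Call a stage *long* if $L\ge D/\varepsilon$. Let $S_0$ be the length of the launch interval of the first long stage. Then

$$\lambda D/\varepsilon^2\le S_0<2\lambda D/\varepsilon^2 ,$$

and the earlier launch intervals have total length less than $S_0$. Put

$$X=(1+16\varepsilon)N/F+S_0 ,$$

and consider the ticks in the first $X$ time units of the concatenated launch intervals of the long stages. A stage that contains such a tick has $S-S_0<X$, and so $S<2X$. Since $X/S_0\le2N+1$, there are at most $M$ such stages. Each of them satisfies

$$1\le FS_0\le FS\le2FX\le3N+4N\lambda/\varepsilon^2\le Q .$$

Lemma 2 therefore applies to each of them.

Planning is deterministic and does not depend on earlier stages. Thus the number $Y$ of good probes that start at the ticks considered is a sum of independent indicators. Starting ticks are uniform and independent of the walks, so

$$\mathbb EY\ge(1-7\varepsilon)FX\ge\lambda/2 .$$

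Except with probability $e^{-\varepsilon^2\lambda/4}\le M^{-4}$, we have

$$Y\ge(1-8\varepsilon)FX\ge(1-8\varepsilon)(1+16\varepsilon)N\ge N .$$

By Lemma 1, nothing is dropped in these stages, except with probability $M^{-3}$.

If both events occur, all tasks have been sent by the time the last of these probes is acknowledged. The launch time elapsed when that probe starts is at most $S_0+X$. Planning and draining add $8\varepsilon S$ per stage, which is at most $32\varepsilon X$ over all stages up to this one. The makespan is at most $S_0+(1+32\varepsilon)X$. Since $(1+32\varepsilon)(1+16\varepsilon)\le1+64\varepsilon$, the bound follows.

For the last statement, take a schedule with makespan $T\le2T^*$. Theorem 1 gives a flow with $F=N/T$ and mean delay at most $T$. $\square$

If the flow has maximum throughput, the first term is at most $(1+64\varepsilon)T^*$. The protocol does not know $F$ or $D$, so it competes with every trade-off between throughput and delay.

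For an arbitrary placement, the *general protocol* uses $\varepsilon=1/32$. It runs $2\log M$ stages for each $L=1,2,4,\dots$. In every stage, $Q_q$ is the number of tasks at $q$ that have not yet been sent.

**Theorem 5.** *For every initial placement, the makespan of the general protocol is $O(T^*\log^2M)$ with probability at least $1-1/M$.*

**Proof.** Take a schedule with makespan $T\le2T^*$, and consider the first $L$ with $\varepsilon L\ge T$. Then $S\ge T$. At the start of any stage, every task is either finished or still in its initial queue.

Condition on the past, and suppose that $N'\ge1$ tasks remain. Theorem 1 provides a flow to which Lemma 2 applies with $F=N'/S$. Queue $q$ creates at most $Q_q$ probes, so every acknowledgment that returns finds a task. By Lemmas 1 and 2, the expected number of tasks finished in the stage is at least

$$(1-7\varepsilon)N'-M^{-4}N'\ge N'/2 .$$

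After the $2\log M$ stages with this $L$, the expected number of remaining tasks is at most $N/M^2\le1/M$. The time spent up to that point is $O(\lambda L\log M)=O(T^*\log^2M)$. $\square$

**Theorem 6.** *For infinitely many $M$, every decentralized protocol has an instance with $T^*\le3$ on which its makespan is $\Omega(\log M/\log\log M)$ with probability at least $1/4$. This holds even if control messages have unlimited size.*

**Proof.** For an integer $k\ge1$, take a tree with center $c$ in which all inner vertices have degree $16k$ and all leaves have depth $k+2$. Each vertex is a computer that can finish one task per time unit. Each edge is a computer that holds one task and would need time $k$ to finish it. The computer of an edge has a link to each of its two endpoints, with $\theta_e=d_e=1$. Every operation has its own resource. Sending every task away from the center shows that $T^*\le3$. We can take $M=(16k)^{O(k)}$.

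Assign the names and the local orderings of links uniformly at random. Suppose that the makespan is less than $k$ with probability at least $3/4$. Consider an edge $\{c,v\}$. Whether its task reaches $c$ or $v$ before time $k$ depends only on the system within $k+1$ links of that edge's computer. This neighborhood has a symmetry that exchanges $c$ and $v$. So the task reaches $c$ before time $k$ with probability at least $3/8$.

Let $Y\le16k$ be the number of tasks that reach $c$. We have shown that $\mathbb EY\ge6k$. But $c$ has no outgoing link, so the makespan is at least $Y$. This gives $\mathbb EY\le k+16k/4=5k$, a contradiction. Hence, for some fixed assignment, the makespan is at least $k$ with probability at least $1/4$. $\square$

## 8 DISCUSSION

In the model considered here, ignorance of the topology and the speeds costs only a polylogarithmic factor in the makespan, for every number of tasks. The reason is the form of the error in (3). Up to a logarithm and a negligible term, it is $\sum_e\tau_e\varphi_e/K$, and this sum is essentially the number of tasks that the flow $\varphi$ keeps in transit. Learning good rates therefore takes only logarithmically longer than filling the network with tasks.

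The results have limits. Theorem 3 allows changing parameters, but it is a statement about rates, and the makespan bounds are proved only for fixed parameters. The protocols use rate control, so they do not cover ports that must serve one transfer at a time. They also rely on a common clock, and we have not tried to limit the buffers or optimize the constants.

Two quantitative questions remain. For arbitrary placements, the best ratio lies between $\log M/\log\log M$ and $\log^2M$. For a single root, we do not know whether a constant ratio is possible.

## APPENDIX A

This appendix proves Theorem 3.

For a link at time $t$, let $(a,a',g)$ be the state of its active lane, and let $p$ and $p'$ be its prices at the tail and the head. Define

$$\xi=a+gp,\qquad\xi'=a'+gp' .$$

A superscript $+$ denotes the state of a lane after Steps 3 and 4. For the analysis, these steps are applied after every period in $[0,K]$, including the last two.

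**Lemma 3.** *Every state of a lane satisfies $|a|,|a'|\le Rg$.*

**Proof.** This is true initially. Rounded prices lie in $[-1,1]$, so after Step 3 both waves have absolute value at most $(R+2)g\le2Rg$. Step 4 restores the bound. $\square$

**Lemma 4.** *At every time,*

$$\sum_u\pi_u(z^u)-\pi(\varphi)\ge\sum_{\text{links }e}\Bigl(|z_e-\xi_e|+|z'_e-\xi'_e|+p_e\xi_e+p'_e\xi'_e-\varphi_e(p_e+p'_e)\Bigr).$$

**Proof.** The restriction $\varphi^u$ of $\varphi$ lies in the convex set $P_u$, and $\pi_u$ is linear. Write $p_e^u$ for the price of $e$ at $u$. The first-order optimality condition for Step 2 gives

$$\pi_u(z^u)-\pi_u(\varphi^u)\ge\sum_{\text{links }e\text{ at }u}p_e^u(z_e^u-\varphi_e).$$

Consider the tail of a link. If $|z_e-a|\le g$, then $\xi_e=z_e$. Otherwise $p_e=\pm1$, and $p_e$ has the sign of $z_e-\xi_e$. In both cases, $p_ez_e=|z_e-\xi_e|+p_e\xi_e$. The same holds at the head. Summing over $u$ proves the lemma. $\square$

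In the next three lemmas, we fix one link and omit its subscript. Let $\Gamma$ be the sum of the final gains of its two lanes. Gains never decrease, so $\Gamma$ bounds the sum of the two gains at all times. Rounding changes an average price in period $k$ by at most $1/k^2$, and $\sum_k1/k^2\le2$.

**Lemma 5.** $\displaystyle\frac1\tau\int_0^K(p\xi+p'\xi')\ge\frac{R^2}8(\Gamma-2\gamma)-4(R+2)\Gamma .$

**Proof.** During period $k$, we have $p\xi=f(p)$, where

$$f(p)=p(a+gp)=\frac{(a+2gp)^2-a^2}{4g}.$$

The function $f$ is convex. By Lemma 3, it is $(R+2)g$-Lipschitz on $[-1,1]$. By Jensen's inequality, the average of $p\xi$ over the period is at least $f(\tilde p)-(R+2)\Gamma/k^2$. Adding the same bound for the head, the average of $p\xi+p'\xi'$ is at least

$$\frac{(a^+)^2+(a'^+)^2-a^2-a'^2}{4g}-\frac{2(R+2)\Gamma}{k^2}.\tag{4}$$

Define the energy of a state as $U=(a^2+a'^2)/(4g)$. If the gain is not doubled, the first term of (4) equals $U^+-U$. If it is doubled, that term equals $2U^+-U$, and the doubling condition gives

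$$U^+>\frac{R^2g^2}{8g}=\frac{R^2}8(g^+-g).$$

In both cases, the first term is at least $U^+-U+\frac{R^2}8(g^+-g)$. Sum over the periods of each lane. The energy starts at 0 and is never negative, and the gain starts at $\gamma$. $\square$

**Lemma 6.** *For every $t\le K$,* $\displaystyle\frac1\tau\left|\int_0^t(\xi-\xi')\right|\le(3R+6)\Gamma .$

**Proof.** The average of $\xi-\xi'$ over period $k$ differs by at most $2\Gamma/k^2$ from

$$a-a'+g(\tilde p-\tilde p')=\tfrac12(a-a')-\tfrac12(a^+-a'^+).$$

Over the completed periods of a lane, these terms telescope. By Lemma 3, the two lanes together contribute at most $R\Gamma$ in absolute value. Rounding contributes at most $4\Gamma$. The period in progress contributes at most $(2R+2)\Gamma$, because $|\xi|,|\xi'|\le(R+1)g$. $\square$

**Lemma 7.** *Let $\Lambda=\log(2+\hat\varphi/\gamma)$. Then*

$$\frac1\tau\int_0^K\varphi\,(p+p')\le2R\Gamma+(2R+2)V+(4R+4)\hat\varphi\Lambda .$$

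**Proof.** We may assume that $\hat\varphi>0$. Let $\varphi_k$ be the value of $\varphi$ at the start of period $k$. Replacing $\varphi$ by $\varphi_k$ in each period changes the left side by at most $2V$. Replacing the average prices by the rounded ones then changes it by at most $4\hat\varphi$. It remains to bound $\sum_k\varphi_k(\tilde p+\tilde p')$.

For a state, put $y=(a+a')/(2g)$. By Lemma 3, $|y|\le R$, and initially $y=0$. By Step 3, $\tilde p+\tilde p'$ equals $y^+-y$ if the gain is not doubled and $(y^+-y)+y^+$ if it is. For one lane, summation by parts gives

$$\sum_k\varphi_k(y^+-y)\le R(\hat\varphi+V).$$

Each doubling adds at most $R\hat\varphi$. The number of doublings of the lane is at most

$$\log\frac\Gamma\gamma=\log\frac{\hat\varphi}\gamma+\log\frac\Gamma{\hat\varphi}\le\Lambda+\frac\Gamma{\hat\varphi}.$$

Thus each lane contributes at most $R(\hat\varphi+V+\hat\varphi\Lambda+\Gamma)$. Add the two lanes and the replacement errors, and use $\Lambda\ge1$. $\square$

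**Proof of Theorem 3.** For every link and every $t\le K$,

$$\left|\int_0^t(z_e-z'_e)\right|\le\int_0^K\bigl(|z_e-\xi_e|+|z'_e-\xi'_e|\bigr)+\left|\int_0^t(\xi_e-\xi'_e)\right| .$$

Integrate Lemma 4 over $[0,K]$ and use this inequality. The left side of the theorem, minus $\int_0^K\pi(\varphi)$, is then at least the sum over all links of

$$\int_0^K(p\xi+p'\xi')-\max_{t\le K}\left|\int_0^t(\xi-\xi')\right|-\int_0^K\varphi\,(p+p').$$

By Lemmas 5, 6, and 7, this expression is at least

$$\tau\left[\Bigl(\frac{R^2}8-9R-14\Bigr)\Gamma-\frac{R^2}4\gamma-(2R+2)V-(4R+4)\hat\varphi\Lambda\right].$$

For $R=80$, the coefficient of $\Gamma$ is $66$, which is positive. The expression is therefore at least $-1600\,\tau(\gamma+V+\hat\varphi\Lambda)$. Summing over the links proves the theorem. $\square$

## REFERENCES

[1] R.J. Anderson and M.W. Spong, "Bilateral Control of Teleoperators with Time Delay," *IEEE Trans. Automatic Control*, vol. 34, no. 5, 1989.

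[2] B. Awerbuch, S. Kutten, and D. Peleg, "Competitive Distributed Job Scheduling," *Proc. ACM Symp. Theory of Computing (STOC)*, 1992.

[3] B. Awerbuch and T. Leighton, "A Simple Local-Control Approximation Algorithm for Multicommodity Flow," *Proc. IEEE Symp. Foundations of Computer Science (FOCS)*, 1993.

[4] C. Banino, O. Beaumont, L. Carter, J. Ferrante, A. Legrand, and Y. Robert, "Scheduling Strategies for Master-Slave Tasking on Heterogeneous Processor Platforms," *IEEE Trans. Parallel and Distributed Systems*, vol. 15, no. 4, 2004.

[5] L. Barenboim and M. Elkin, "Sublogarithmic Distributed MIS Algorithm for Sparse Graphs Using Nash-Williams Decomposition," *Distributed Computing*, vol. 22, 2010.

[6] O. Beaumont, L. Carter, J. Ferrante, A. Legrand, and Y. Robert, "Bandwidth-Centric Allocation of Independent Tasks on Heterogeneous Platforms," *Proc. Int'l Parallel and Distributed Processing Symp. (IPDPS)*, 2002.

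[7] D. Bertsimas and D. Gamarnik, "Asymptotically Optimal Algorithms for Job Shop Scheduling and Packet Routing," *J. Algorithms*, vol. 33, no. 2, 1999.

[8] P.-F. Dutot, "Complexity of Master-Slave Tasking on Heterogeneous Trees," *European J. Operational Research*, vol. 164, no. 3, 2005.

[9] L.R. Ford and D.R. Fulkerson, "Constructing Maximal Dynamic Flows from Static Flows," *Operations Research*, vol. 6, no. 3, 1958.

[10] B. Haeupler, D.E. Hershkowitz, and T. Saranurak, "Maximum Length-Constrained Flows and Disjoint Paths: Distributed, Deterministic and Fast," *Proc. STOC*, 2023; arXiv:2111.01422.

[11] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-Optimal Distributed Algorithms for Known Topologies," *Proc. STOC*, 2021; arXiv:2104.03932.

[12] M.M. Halldórsson, S. Köhler, B. Patt-Shamir, and D. Rawitz, "Distributed Backup Placement in Networks," *Proc. ACM Symp. Parallelism in Algorithms and Architectures (SPAA)*, 2015.

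[13] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-Based Distributed Optimization with Communication Delays Using PI Consensus Algorithm," *IEEE Trans. Automatic Control*, vol. 63, no. 12, 2018.

[14] B. Hong and V.K. Prasanna, "Adaptive Allocation of Independent Tasks to Maximize Throughput," *IEEE Trans. Parallel and Distributed Systems*, vol. 18, no. 10, pp. 1420-1435, 2007.

[15] B. Kreaseck, L. Carter, H. Casanova, and J. Ferrante, "On the Interference of Communication on Computation in Java," *Proc. PMEO-PDS*, 2004.

[16] F.T. Leighton, B.M. Maggs, and S.B. Rao, "Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps," *Combinatorica*, vol. 14, no. 2, 1994.

[17] P.-L. Lions and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numerical Analysis*, vol. 16, no. 6, 1979.

[18] G. Niemeyer and J.-J.E. Slotine, "Stable Adaptive Teleoperation," *IEEE J. Oceanic Eng.*, vol. 16, no. 1, 1991.

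[19] P. Raghavan and C.D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs," *Combinatorica*, vol. 7, no. 4, 1987.

[20] J. Sherman, "Area-Convexity, $\ell_\infty$ Regularization, and Undirected Multicommodity Flow," *Proc. STOC*, 2017.

[21] M. Streeter and H.B. McMahan, "No-Regret Algorithms for Unconstrained Online Convex Optimization," *Advances in Neural Information Processing Systems*, 2012.

[22] "Universally Optimal CONGEST Broadcast," arXiv:2612.30928, Dec. 2026.
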